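# The strength of acceptability with path orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Schreye and Serebrenik prove termination of logic programs by applying orderings from term rewriting to the clauses themselves, with interargument relations expressed in the same ordering. We ask how much a path ordering can prove when it is used in this way. We consider well-moded definite programs, and proofs that derive every required inequality by transitivity and the defining rules of the ordering. Suppose that no clause passes the larger side of an interargument inequality unchanged to a recursive call. Then the ordering can be replaced by a monotonic norm. The functions computed are exactly the primitive recursive ones for multiset path orderings, and the multiply recursive ones for lexicographic path orderings. This extends the theorems of Hofbauer and Weiermann from rewrite rules to implications between inequalities.

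If the two-clause type test for numerals is exempted from the condition, the unary functions computed are exactly those that are descent recursive along a path ordering of the same kind. Arbitrary valid interargument relations yield no further functions. Already for multiset path orderings, some of these functions are not provably total in Peano arithmetic.

## 1 Introduction

A proof technique that is carried from one setting to another need not keep its strength. For path orderings in term rewriting, that strength is known exactly. The derivation lengths of a finite rewrite system have a primitive recursive bound if the system is oriented by a multiset path ordering (Hofbauer [8]). They have a multiply recursive bound if it is oriented by a lexicographic path ordering (Weiermann [21]). Both proofs replace the ordering by a monotonic interpretation in the natural numbers. Thus, whenever a path ordering orients a finite rewrite system, some norm does so too.

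De Schreye and Serebrenik [3] brought these orderings to logic programs without translating the programs into rewrite systems. They describe successful atoms by inequalities between arguments, and check clause by clause that these inequalities are preserved and force the recursive calls to decrease. Their constraints are therefore *implications* between inequalities. We ask whether a path ordering used in this way can still be traded for a norm and, if not, how much more it proves.

The main motivating example of [3] does not settle the matter.

**Example 1.** The following clauses compute repeated derivatives. Inputs are written before the semicolon.

$$
\begin{aligned}
&d(\mathit{der}(u);\,1).\\
&d(\mathit{der}(X+Y);\,DX+DY)\leftarrow d(\mathit{der}(X);DX),\ d(\mathit{der}(Y);DY).\\
&d(\mathit{der}(X*Y);\,X*DY+Y*DX)\leftarrow d(\mathit{der}(X);DX),\ d(\mathit{der}(Y);DY).\\
&d(\mathit{der}(\mathit{der}(X));\,DDX)\leftarrow d(\mathit{der}(X);DX),\ d(\mathit{der}(DX);DDX).
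\end{aligned}
$$

The proof in [3] takes a path ordering in which $\mathit{der}$ is the greatest symbol. It shows that $d(t_1;t_2)$ implies $t_1>t_2$, and deduces that the input decreases in every recursive call. It later turned out that a polynomial norm also suffices [15]. □

The next program is simpler, but it separates the two methods.

**Example 2.** All positions are inputs.

$$
\begin{aligned}
&\mathit{nat}(0). && \mathit{count}(w,N)\leftarrow \mathit{nat}(N),\ \mathit{count}(N,N).\\
&\mathit{nat}(s(X))\leftarrow \mathit{nat}(X).\qquad && \mathit{count}(s(X),N)\leftarrow \mathit{count}(X,N).
\end{aligned}
$$

Take the precedence $w\succ s\succ 0$. Then $w>0$, and $w>X$ implies $w>s(X)$. Hence $\mathit{nat}(t)$ implies $w>t$, and the first argument decreases in every recursive call.

Now suppose that a level mapping of the form $C(\|t_1\|,t_2)$ for $\mathit{count}(t_1,t_2)$ decreases in every recursive call. Here $\|\cdot\|$ is any map from ground terms to $\mathbb N$, and $C$ is weakly increasing in its first argument. The two clauses for $\mathit{count}$ force $\|w\|>\|s^k(0)\|$ and $\|s^{k+1}(0)\|>\|s^k(0)\|$ for all $k$. This is impossible. □

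Call the larger side of an interargument inequality a *bound*. In Example 1 the bound changes in every recursive call. In Example 2 the bound of $\mathit{nat}$ is $w$ both in the head and in the body, and we call such a predicate *stationary*. For well-moded programs, and proofs that use only transitivity and the defining rules of the ordering, we obtain two results.

- Without stationary predicates, a monotonic norm can be constructed from the proof. The functions computed are exactly the primitive recursive ones in the multiset case and the multiply recursive ones in the lexicographic case (Theorems 1 and 2).
- With $\mathit{nat}$ as the only stationary predicate, the unary functions computed are exactly those that are descent recursive along a path ordering of the same kind. No other valid interargument relations, however established, give more (Theorem 3).

Section 3 makes the proof method precise, and Sections 4 and 5 prove the two results. Section 6 gives a five-clause program that the method handles although its termination is unprovable in Peano arithmetic. It also shows that the restriction on inference rules is needed. Related work is discussed in Section 7.

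## 2 Preliminaries

### 2.1 Logic programs

We use the terminology of [1]. Programs are finite and definite. Terms are built over a finite signature $\Sigma$ that contains a constant, the functors of the program, and possibly further symbols. A ground atom is *true* if it lies in the least Herbrand model. The *size* of an expression is its number of symbols. The *height* of a term is the number of symbols on a longest branch.

A predicate $p$ *depends on* $q$ if $p=q$, or if some predicate in the body of a clause for $p$ depends on $q$. Predicates that depend on each other are *mutually recursive*. A body atom is *recursive* if its predicate is mutually recursive with that of the head. The *level* $\mathrm{lev}(A)\ge1$ of an atom $A$ is the number of predicates on which its predicate depends. Recursive body atoms have the level of the head, and all other body atoms have a smaller level.

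Every argument position is an input or an output. A clause is *well-moded* if:

- each variable in an input of a body atom occurs in an input of the head or in an output of an earlier body atom;
- each variable in an output of the head occurs in an input of the head or in an output of a body atom.

**All programs below are well-moded.** A *call* is an atom with ground inputs. In an LD-derivation, the *parent* of an atom is the selected atom whose resolution introduced it. We use the following consequence of the persistence of well-modedness and the soundness of resolution [1].

**Fact 1.** In an LD-derivation from a call, every selected atom is a call. Let $B$ be a selected atom with parent $A$. Then there are a ground instance $H\leftarrow B_1,\dots,B_n$ of a clause and an index $i$ such that $H$ has the predicate and inputs of $A$, $B_i$ has those of $B$, and $B_1,\dots,B_{i-1}$ are true.

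Write $\bar n$ for $s^n(0)$. A program *computes* $F:\mathbb N^k\to\mathbb N$ if it has a predicate $p$ such that $p(\bar n_1,\dots,\bar n_k;t)$ is true exactly for $t=\overline{F(n_1,\dots,n_k)}$. The corresponding call with a variable as output then has an LD-refutation, and every such refutation returns this numeral.

### 2.2 Path orderings

A path ordering is given by a total precedence $\succ$ on $\Sigma$ and a *status*, which is multiset or lexicographic. For the lexicographic status, $u\sim v$ means $u=v$. For the multiset status, it means that $u$ and $v$ agree up to permutations of arguments at any depth.

A *pattern* of arity $n$ is a pair $(\varphi,I)$, where $\varphi$ maps $\{1,\dots,n\}$ to itself, $I$ is a non-empty subset of $\{1,\dots,n\}$, and every index outside $I$ has at most one preimage. For ground terms $u=f(u_1,\dots,u_n)$ and $v=g(v_1,\dots,v_m)$, we have $u>v$ if and only if one of the following holds:

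- **(a)** $u_i>v$ or $u_i\sim v$ for some $i$.
- **(b)** $f\succ g$, and $u>v_j$ for all $j$.
- **(c), lexicographic status.** $f=g$ and, for some $i$, we have $u_j=v_j$ for $j<i$, $u_i>v_i$, and $u>v_j$ for $j>i$.
- **(c), multiset status.** $f=g$ and, for some pattern, $u_{\varphi(j)}>v_j$ whenever $\varphi(j)\in I$, and $u_{\varphi(j)}\sim v_j$ otherwise.

The ordering is well-founded, compatible with $\sim$ and total up to $\sim$. It is monotonic and has the subterm property [4]. We write $\ge$ for the union of $>$ and $\sim$.

Let $\Gamma$ be a set of strict and weak inequalities between terms, possibly with variables. We write $\Gamma\vdash u>v$, or $\Gamma\vdash u\ge v$, if the inequality follows from the hypotheses $\Gamma$ by the rules below. Bold letters denote tuples.

- **(refl)** $u\ge u$.
- **(weak)** From $u>v$ infer $u\ge v$.
- **(trans)** From inequalities leading from $u$ to $t$ and from $t$ to $v$, infer $u>v$ if one of them is strict, and $u\ge v$ otherwise.
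- **(sub)** $f(\mathbf u)>u_i$.
- **(prec)** If $f\succ g$, from $f(\mathbf u)>v_j$ for all $j$ infer $f(\mathbf u)>g(\mathbf v)$.
- **(mon)** From $u_{\pi(j)}\ge v_j$ for all $j$ infer $f(\mathbf u)\ge f(\mathbf v)$. Here $\pi$ is a permutation, which must be the identity for the lexicographic status.
- **(lex)** For the lexicographic status: from $u_j\ge v_j$ for $j<i$, $u_i>v_i$, and $f(\mathbf u)>v_j$ for $j>i$, infer $f(\mathbf u)>f(\mathbf v)$.
- **(mul)** For the multiset status and a pattern $(\varphi,I)$: from $u_{\varphi(j)}>v_j$ for $\varphi(j)\in I$ and $u_{\varphi(j)}\ge v_j$ for $\varphi(j)\notin I$, infer $f(\mathbf u)>f(\mathbf v)$.

The rules are sound on ground terms, and derivations are closed under substitution. For either status, $u>v\vdash f(\dots,u,\dots)>f(\dots,v,\dots)$. We call this derived rule *monotonicity*.

A hypothesis is a derivation of *height* $0$. A rule application adds one to the greatest height of its premises, and has height $1$ if there are none.

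### 2.3 Classes of functions

The *multiply recursive* functions [16] arise from zero, successor and projections by composition and nested recursion on tuples. The equations of such a recursion have left sides $f(x'_1,\dots,x'_k,\mathbf y)$, one for each choice of $x'_i\in\{0,s(x_i)\}$. The right sides are built from the variables of the left side, $0$, $s$, earlier functions, and possibly nested calls $f(x'_1,\dots,x'_{i-1},x_i,\dots)$ with $x'_i=s(x_i)$. Both this class and the primitive recursive functions are closed under composition and iteration.

Fix a standard injective coding of ground terms by numbers. We may assume that the code of a term is at least its height, and that the code of $f(\mathbf t)$ is a primitive recursive function $k_f$ of the codes of $\mathbf t$.

Following Friedman and Sheard [7], with primitive recursive functions in place of elementary ones, we call $F:\mathbb N\to\mathbb N$ *descent recursive along* $>$ if

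$$F(n)=\gamma(n,d(n)),\qquad d(n)=\text{the least } i \text{ such that } \tau(n,i)>\tau(n,i+1) \text{ fails}.$$

Here $\gamma$ and $\tau$ are primitive recursive, and the values of $\tau$ are coded ground terms.

The order types of multiset path orderings are cofinal in the Veblen ordinal $\varphi_\omega(0)$, and those of lexicographic path orderings are cofinal in the small Veblen ordinal [6]. So we are dealing with recursion below these ordinals, using terms as notations. Our proofs do not depend on this identification.

## 3 Acceptability with respect to a path ordering

A *measure* assigns to each predicate $p$ a term $m_p$ whose variables stand for input positions of $p$. For an atom $A$, substituting its inputs gives a term $m(A)$.

**Definition 1.** A program is *path-acceptable* if there are a path ordering and a measure such that $m(H)>m(B_i)$ whenever

- $H\leftarrow B_1,\dots,B_n$ is a ground instance of a clause,
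- $B_i$ is recursive, and
- $B_1,\dots,B_{i-1}$ are true.

This specialises the order-acceptability of well-moded programs in [3, Section 4], in the variant that requires a decrease only at recursive atoms. Every valid interargument relation contains the true atoms of its predicate, so no choice of such relations accepts more programs.

In practice, truth is approximated by inequalities. The next definition records a proof obtained by the methodology of [3, Section 5].

**Definition 2.** A *certificate* consists of a path ordering, a measure, a finite set $\Gamma_p$ of inequalities for each predicate $p$, and the derivations listed below. The inequalities in $\Gamma_p$ are between terms whose variables stand for argument positions of $p$, and $\Gamma(A)$ denotes their instance at an atom $A$. For every clause $H\leftarrow B_1,\dots,B_n$ we require:

- **(V)** every member of $\Gamma(H)$ is derived from $\Gamma(B_1)\cup\dots\cup\Gamma(B_n)$;
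- **(D)** for every recursive $B_i$, the inequality $m(H)>m(B_i)$ is derived from $\Gamma(B_1)\cup\dots\cup\Gamma(B_{i-1})$.

Condition (V) is the test $T_P(M)\subseteq M$ of [3]. It implies that $\Gamma(A)$ holds for every true $A$. By (D), a program with a certificate is therefore path-acceptable.

**Definition 3.** The *bounds* of an atom $A$ are the left sides of the inequalities in $\Gamma(A)$.

- A predicate $p$ is *stationary* if some ground instance of a clause for $p$ has a true body and a recursive body atom with a bound that is $\sim$-equivalent to a bound of the head.
- A predicate $p$ is *aligned* if every inequality in $\Gamma_p$ has left side $m_p$.

Alignment is a syntactic way to exclude stationarity. If all predicates mutually recursive with $p$ are aligned, then $p$ is not stationary, because $m(H)>m(B_i)$ rules out $m(H)\sim m(B_i)$.

In Example 1, with $x_1,x_2$ standing for the argument positions, we have $m_d=x_1$ and $\Gamma_d=\{x_1>x_2\}$. So $d$ is aligned. The proofs in [3] for *permute*, on ground lists, and for the distributive law also use only aligned predicates. In Example 2 we have $m_{\mathit{nat}}=x_1$ and $\Gamma_{\mathit{nat}}=\{w>x_1\}$, and $\mathit{nat}$ is stationary.

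**Lemma 1.** For every path ordering on a signature containing $0$ and $s$, every primitive recursive function $F$ is computed by a program with a certificate in which all sets $\Gamma_p$ are empty. In particular, all its predicates are aligned.

*Proof.* Initial functions and composition need only non-recursive clauses. Primitive recursion from $F_0$ and $F_1$ is expressed by

$$
\begin{aligned}
&p_F(0,\mathbf Y;Z)\leftarrow p_{F_0}(\mathbf Y;Z).\\
&p_F(s(X),\mathbf Y;Z)\leftarrow p_F(X,\mathbf Y;U),\ p_{F_1}(X,\mathbf Y,U;Z).
\end{aligned}
$$

With the first argument as measure, (D) is an instance of (sub). □

## 4 The results for certificates without stationary predicates

A *monotonic norm* is a map from ground terms to $\mathbb N$ of the form

$$\|f(u_1,\dots,u_n)\|=[f](\|u_1\|,\dots,\|u_n\|),$$

where each $[f]$ is strictly increasing in every argument and greater than every argument.

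**Theorem 1.** Let a well-moded program have a certificate without stationary predicates. From the certificate one can construct a monotonic norm such that:

1. for every true atom $A$, each inequality of $\Gamma(A)$ holds between the norms of its two sides;
2. $\|m(H)\|>\|m(B_i)\|$ under the three conditions of Definition 1.

The functions $[f]$ are primitive recursive for the multiset status and multiply recursive for the lexicographic status.

For a program consisting of facts $\mathit{rule}(l;r)$ with the inequality $x_1>x_2$, this gives the interpretation theorems of [8, 21]. The following example shows what makes clauses with bodies harder.

**Example 3.** Consider

$$p(f(a);a).\qquad p(f(f(X));\,f(g(Y)))\leftarrow p(f(X);Y).$$

Take $f\succ g$, $m_p=x_1$ and $\Gamma_p=\{x_1>x_2\}$. From $f(X)>Y$ we obtain $f(X)>g(Y)$ by (prec), and then $f(f(X))>f(g(Y))$. So we have a certificate in which $p$ is aligned.

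Replacing $Y$ by its bound gives the rewrite rule $f(f(X))\to f(g(f(X)))$, which no path ordering orients. Nor does any monotonic norm satisfy the implication in (V). It would make $\|f(a)\|>\|t\|$ imply $\|f(a)\|>\|g(t)\|$, and so $\|f(a)\|>\|g^k(a)\|$ for all $k$. □

We therefore prove a stronger invariant, which records how much room is left between the two sides of an inequality.

### 4.1 The norm

The construction is in the style of the interpretations and finite approximations of [2, 8, 21]. Fix $K\ge1$. Let $\sqsubset$ be the strict multiset or lexicographic ordering on $\mathbb N^n$, according to the status. For $f$ of arity $n$ and $\mathbf x\in\mathbb N^n$, put $b_0(f,\mathbf x)=\max\mathbf x$, which is $0$ if $n=0$. Writing $b=b_k(f,\mathbf x)$, let $b_{k+1}(f,\mathbf x)$ be the greatest of the following finitely many numbers:

- $b$ itself;
- $[g](\mathbf z)$, where $f\succ g$ and all entries of $\mathbf z$ are at most $b$;
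- $[f](\mathbf y)$, where $\mathbf y\sqsubset\mathbf x$ and all entries of $\mathbf y$ are at most $b$.

Finally, put

$$[f](\mathbf x)=b_K(f,\mathbf x)+1.$$

This is a definition by recursion on the precedence and, for fixed $f$, on $\sqsubset$.

**Lemma 2.** The functions $[f]$ define a monotonic norm. They are primitive recursive for the multiset status and multiply recursive for the lexicographic status.

*Proof.* The numbers $b_k$ increase weakly with $k$, so $[f](\mathbf x)>\max\mathbf x$. If $\mathbf y\le\mathbf x$ pointwise and $\mathbf y\ne\mathbf x$, then $\mathbf y\sqsubset\mathbf x$ and the entries of $\mathbf y$ are at most $\max\mathbf x$. Hence $[f](\mathbf y)\le b_1(f,\mathbf x)<[f](\mathbf x)$.

For the complexity, use induction on the precedence. Constants need no argument, so let $n\ge1$.

For the multiset status put $\rho(\mathbf x)=\sum_i(n+1)^{x_i}$. Then $x_i<\rho(\mathbf x)$, and $\mathbf y\sqsubset\mathbf x$ implies $\rho(\mathbf y)<\rho(\mathbf x)$. The finite table of values $[f](\mathbf x)$ with $\rho(\mathbf x)\le r+1$ is obtained from the table for $r$ and the functions $[g]$, $f\succ g$, by $K$ rounds of bounded maximisation per entry. This is a primitive recursion on $r$.

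For the lexicographic status, monotonicity shows that $b_{k+1}(f,\mathbf x)$ is the maximum of $b$, the values $[g](b,\dots,b)$ for $f\succ g$, and the values

$$[f](x_1,\dots,x_{i-1},x_i-1,b,\dots,b)\qquad\text{for }x_i>0.$$

Unfolding this $K$ times gives a nested recursion on $\mathbf x$. □

For a ground term $u=f(u_1,\dots,u_n)$ write $b_k(u)=b_k(f,(\|u_1\|,\dots,\|u_n\|))$. Then

$$b_0(u)\le b_1(u)\le\dots\le b_K(u)<\|u\|.\tag{1}$$

For the multiset status, $b_k(f,\mathbf x)$ depends only on the multiset of entries of $\mathbf x$. So for both statuses, $u\sim v$ implies $\|u\|=\|v\|$ and $b_k(u)=b_k(v)$.

### 4.2 The cost of an inequality

**Definition 4.** A ground inequality $u>v$ *holds at cost* $k$ if $\|v\|\le b_k(u)$. A ground inequality $u\ge v$ holds at cost $k$ if $\|v\|\le b_k(u)$ or $u\sim v$.

An inequality that holds at some cost holds at every greater cost. If it holds at a cost at most $K$, then by (1) it holds between the norms of its sides.

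The next lemma is the central step. As long as all costs stay within $K$, a conclusion inherits the cost only of those hypotheses that have the same left side.

**Lemma 3.** Let $\kappa$ map ground terms to $\mathbb N$, be constant on $\sim$-classes, and satisfy $\kappa(t)+h\le K$ for all $t$. Consider a ground derivation of height at most $h$ in which every hypothesis, with left side $l$ say, holds at cost $\kappa(l)$. If the conclusion has left side $u$, then it holds at cost $\kappa(u)+h$.

*Proof.* Use induction on $h$. For a hypothesis the claim is immediate. Otherwise $h\ge1$. By induction, every premise of the last rule, with left side $t$ say, holds at cost $\kappa(t)+h-1\le K$. In particular, every premise holds between norms.

Put $k=\kappa(u)+h-1$ and let $v$ be the right side of the conclusion. Let $\mathbf x$ and $\mathbf y$ be the tuples of norms of the arguments of $u$ and $v$.

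- **(refl), (weak).** These are immediate.
- **(sub).** Here $\|v\|\le b_0(u)$.
- **(trans).** Let $t$ be the middle term. If $\|t\|\le b_k(u)$, then $\|v\|\le\|t\|\le b_k(u)$. Otherwise the first premise is weak and $u\sim t$, so $\kappa(t)=\kappa(u)$ and $b_k(t)=b_k(u)$. The second premise then gives $\|v\|\le b_k(u)$, unless it is weak with $t\sim v$. In that case the conclusion is weak and $u\sim v$.
- **(prec).** All premises have left side $u$, so all entries of $\mathbf y$ are at most $b_k(u)$. Hence $\|v\|\le b_{k+1}(u)$.
- **(lex).** We have $y_j\le x_j$ for $j<i$, $y_i<x_i$, and $y_j\le b_k(u)$ for $j>i$. So $\mathbf y\sqsubset\mathbf x$, and all entries of $\mathbf y$ are at most $b_k(u)$. Hence $\|v\|\le b_{k+1}(u)$.
- **(mul).** The inequalities between norms give $\mathbf y\sqsubset\mathbf x$ and $\max\mathbf y\le b_0(u)$. Hence $\|v\|\le b_1(u)\le b_{k+1}(u)$.
- **(mon).** If every premise relates $\sim$-equivalent terms, then $u\sim v$. Otherwise, by (1), some premise is strict between norms, and we conclude as for (mul). □

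*Proof of Theorem 1.* Let $L$ be the number of predicates, and let $h\ge1$ bound the heights of the derivations in the certificate. Take the norm above with $K=(L+1)h$. We claim:

> If $A$ is true, then every inequality of $\Gamma(A)$ holds at cost $\mathrm{lev}(A)\,h$.

Use induction on the stage at which $A$ enters the least model. Let $A\leftarrow B_1,\dots,B_n$ be a ground instance of a clause whose body atoms entered earlier. Put $j=\mathrm{lev}(A)$, and take an inequality of $\Gamma(A)$ with left side $l$. Instantiating its derivation in (V) gives a ground derivation of height at most $h$. Any variables of the derivation that do not occur in the clause may be grounded arbitrarily. Define

$$\kappa(t)=\begin{cases}(j-1)h&\text{if }t\sim l,\\ jh&\text{otherwise.}\end{cases}$$

A hypothesis from a non-recursive body atom holds at cost $(j-1)h$, since that atom has level at most $j-1$. A hypothesis from a recursive body atom holds at cost $jh$. Its left side is not equivalent to $l$, because the predicate of $A$ is not stationary. Also $\kappa(t)+h\le K$ for all $t$. By Lemma 3 the chosen inequality holds at cost $\kappa(l)+h=jh$. This proves the claim, and part 1 follows by (1).

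For part 2, all inequalities of the true atoms $B_1,\dots,B_{i-1}$ hold at cost $Lh$. Apply Lemma 3, with $\kappa$ constantly $Lh$, to the ground instance of the derivation in (D). Then $m(H)>m(B_i)$ holds at cost $K$, and hence between norms. Lemma 2 gives the remaining assertions. □

### 4.3 The functions computed

**Theorem 2.** Let $\mathcal C$ be the class of primitive recursive functions for the multiset status, and the class of multiply recursive functions for the lexicographic status. Consider the well-moded programs that have a certificate of this status without stationary predicates.

1. For each such program, the number of nodes in the LD-tree of a call is bounded by a function in $\mathcal C$ of the size of the call.
2. These programs compute exactly the functions in $\mathcal C$.

*Proof.* For part 1, take the norm of Theorem 1. The norm of a term of height $k$ is at most the $k$-th iterate at $0$ of $x\mapsto\max_f[f](x,\dots,x)$. So there is a weakly increasing $\mu\in\mathcal C$ with $\|m(A)\|\le\mu(x)$ for all calls $A$ of size at most $x$.

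Let $r$ bound the lengths of clause bodies. Choose an increasing primitive recursive $R$ with $R(x)\ge x$ such that every resolvent of a query of size at most $x$ has size at most $R(x)$.

We construct weakly increasing $D_j\in\mathcal C$ such that $D_j(x)$ bounds the length of every LD-derivation from a call of level at most $j$ and size at most $x$. Put $D_0=0$. For $j\ge1$, consider a finite initial part of a derivation from such a call $A$.

Call a step *major* if its selected atom is mutually recursive with $A$. The major steps form a tree under the parent relation, with branching at most $r$. By Fact 1 and Theorem 1, the norm of the measure decreases along its edges. So there are at most $(r+1)^{\mu(x)}$ major steps.

The other steps form blocks of consecutive steps, at most $r$ blocks for each major step. Each block works on one call of level less than $j$ and on its descendants. The derivation thus consists of at most $M=(r+1)^{\mu(x)+1}$ segments, each a major step or a block.

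A segment that starts at a query of size at most $y$ has length at most $D_{j-1}(y)+1$. It therefore ends at a query of size at most $E(y)=R^{D_{j-1}(y)+1}(y)$, where the superscript denotes iteration. So we can take

$$D_j(x)=M\cdot\bigl(D_{j-1}(E^M(x))+1\bigr),$$

which lies in $\mathcal C$. The branching of the LD-tree is bounded by the number of clauses, and part 1 follows.

For part 2, the value of a computed function can be read off primitive recursively from its arguments and a bound on the depth of the LD-tree. So every computed function lies in $\mathcal C$. For the multiset status, the converse is Lemma 1.

For the lexicographic status, take the defining equations of a multiply recursive function. Put all defined symbols into $\Sigma$, above $s$ and $0$, with later symbols greater than earlier ones. For each equation $l=t$ we have $\vdash l>t$, by induction on $t$ using (sub), (trans), (prec) and (lex). For each defined symbol $f$, introduce an aligned predicate $p_f(\mathbf x;z)$ with measure $f(\mathbf x)$ and the inequality $f(\mathbf x)>z$.

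Turn each equation $l=t$ into a clause by flattening $t$ from the inside out. A subterm $g(\mathbf v)$ with a defined root is replaced by a new variable $Z$, and $p_g(\mathbf v';Z)$ is appended to the body. Here primes denote flattened terms. If $l=f(\mathbf u)$, the head is $p_f(\mathbf u;t')$.

By (mon) and (trans), the hypotheses collected so far give $v\ge v'$ for every subterm $v$ already processed. Thus $l>t\ge g(\mathbf v)\ge g(\mathbf v')$ gives (D), and $l>t\ge t'$ gives (V). The resulting program is well-moded and computes the given function. □

## 5 The results for one stationary predicate

The predicate $\mathit{nat}$ has no output and its bound is a constant, so one might expect it to add little. In terms of computed functions, it adds everything that any interargument relation could add.

**Theorem 3.** Fix the multiset or the lexicographic status. For $F:\mathbb N\to\mathbb N$ the following are equivalent.

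1. $F$ is descent recursive along a path ordering of this status.
2. $F$ is computed by a well-moded program with a certificate of this status in which all predicates except $\mathit{nat}$ are aligned, and $\mathit{nat}$ has the two clauses and the inequality of Example 2.
3. $F$ is computed by a well-moded program that is path-acceptable for an ordering of this status.

We have already seen that 2 implies 3. The next two subsections prove that 3 implies 1 and that 1 implies 2.

### 5.1 The upper bound

We adapt the familiar ranking of a stack of pending calls [5, 19] so that the ranks are again compared by a path ordering.

*Proof that 3 implies 1.* Let the program have $L$ predicates. Extend $\Sigma$ by a constant $e$, a binary symbol $c$ and unary symbols $\ell_1,\dots,\ell_{L+1}$. Place them above $\Sigma$, with

$$\ell_{L+1}\succ\dots\succ\ell_1\succ c\succ e.$$

Comparisons between $\Sigma$-terms are unchanged.

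The *label* of a call $A$ is $\ell_{\mathrm{lev}(A)}(m(A))$. A selected atom has a smaller label than its parent. If the two are mutually recursive, this follows from Fact 1, Definition 1 and monotonicity. Otherwise the root of the parent's label exceeds every symbol in the label of the selected atom.

In an LD-derivation from a call, give the initial atom the *tag* $\ell_{L+1}(e)$, and give every other atom the label of its parent as its tag. A query whose atoms have tags $a_1,\dots,a_k$, from left to right, has *rank*

$$c(a_k,c(a_{k-1},\dots c(a_1,e)\dots)).$$

The empty query has rank $e$.

Let the selected atom have label $a$, so that $a_1>a$. A resolution step replaces the subterm $c(a_1,e)$ of the rank by $c(a,\dots c(a,e)\dots)$, with one copy of $a$ for each body atom. The root of $a_1$ exceeds $c$ and $e$. Repeated use of case (b) in the definition of $>$ therefore shows that $a_1$ is greater than the replacement. By the subterm property and monotonicity, the rank decreases.

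Let $p$ compute $F$. Let $\tau(n,i)$ be the first greatest rank among the nodes at depth $i$ in the LD-tree of $p(\bar n;Z)$, or $e$ if there is no such node. This function is primitive recursive.

If there is a node at depth $i+1$, then $\tau(n,i)>\tau(n,i+1)$, since every such node is a resolvent of a node of greater rank. So the depth of the tree is at most $d(n)$. Let $\gamma(n,i)$ be the number returned by the first refutation of length at most $i$, or $0$ if there is none. Then $\gamma$ is primitive recursive and $F(n)=\gamma(n,d(n))$. □

### 5.2 The lower bound

A program can justify its own recursion by comparing two terms at run time. However, the obvious program for $>$ is stationary, because case (b) of the definition keeps the left term fixed. We avoid this by giving every symbol a counter that case (b) decreases. The device is related to the labelled symbols of Klop, van Oostrom and de Vrijer [11]. It leaves a single unbounded step, from $w$ to a numeral, and $\mathit{nat}$ certifies that step.

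Let a path ordering on $\Sigma$ be given. The signature $\Sigma^*$ has the symbols of $\Sigma$, in the same order, each with one additional last argument. Below them it has new symbols $w\succ s\succ0$. The status is unchanged. Encode ground $\Sigma$-terms by

$$\widehat{f(t_1,\dots,t_n)}=f(\hat t_1,\dots,\hat t_n,w).$$

The predicate $\mathit{gt}$ has three inputs and the following clauses. They are taken for all $f\in\Sigma$, of original arity $n$, all $1\le i\le n$, and all $g\in\Sigma$, of original arity $m$, with $f\succ g$.

$$
\begin{aligned}
&\text{(G1)}&&\mathit{gt}(f(\mathbf X,w),Y,N)\leftarrow \mathit{nat}(N),\ \mathit{gt}(f(\mathbf X,N),Y,N).\\
&\text{(G2)}&&\mathit{gt}(f(\mathbf X,C),X_i,N).\\
&\text{(G3)}&&\mathit{gt}(f(\mathbf X,C),Y,N)\leftarrow \mathit{gt}(X_i,Y,N).\\
&\text{(G4)}&&\mathit{gt}(f(\mathbf X,s(C)),g(\mathbf Y,w),N)\leftarrow \mathit{gt}(f(\mathbf X,C),Y_1,N),\dots,\mathit{gt}(f(\mathbf X,C),Y_m,N).
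\end{aligned}
$$

For the lexicographic status we add

$$
\begin{aligned}
\text{(G5)}\quad&\mathit{gt}(f(\mathbf X,s(C)),\,f(X_1,\dots,X_{i-1},Y_i,\dots,Y_n,w),\,N)\leftarrow\\
&\qquad \mathit{gt}(X_i,Y_i,N),\ \mathit{gt}(f(\mathbf X,C),Y_{i+1},N),\dots,\mathit{gt}(f(\mathbf X,C),Y_n,N).
\end{aligned}
$$

For the multiset status we add instead, for each pattern $(\varphi,I)$ of arity $n$, a clause (G6) with head

$$\mathit{gt}(f(\mathbf X,C),f(Z_1,\dots,Z_n,w),N).$$

Here $Z_j$ is $Y_j$ if $\varphi(j)\in I$, and $X_{\varphi(j)}$ otherwise. The body consists of the atoms $\mathit{gt}(X_{\varphi(j)},Y_j,N)$ with $\varphi(j)\in I$.

**Lemma 4.** With $m_{\mathit{gt}}=x_1$ and $\Gamma_{\mathit{gt}}=\{x_1>x_2,\ x_1>w\}$, these clauses satisfy (V) and (D). In particular, $\mathit{gt}$ is aligned.

*Proof.* The decreases required by (D) are of three kinds.

- The inequality $f(\mathbf X,w)>f(\mathbf X,N)$ follows by monotonicity from the hypothesis $w>N$ supplied by $\mathit{nat}(N)$.
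- The inequality $f(\mathbf X,s(C))>f(\mathbf X,C)$ follows from (sub) and monotonicity.
- The decreases to some $X_i$ are instances of (sub).

In (V), the inequality $x_1>w$ is always an instance of (prec). Consider $x_1>x_2$.

For (G2) it is (sub). For (G1) and (G3), combine the decrease with the hypothesis of the recursive atom by (trans).

For (G4), the same combination gives $f(\mathbf X,s(C))>Y_j$ for all $j$. Together with $f(\mathbf X,s(C))>w$, these are the premises of (prec).

For (G5), we obtain in this way that $f(\mathbf X,s(C))$ exceeds $Y_{i+1},\dots,Y_n$ and $w$. With the hypothesis $X_i>Y_i$ and (refl), rule (lex) applies.

For (G6), fewer than $n$ indices lie outside $I$, and each has at most one preimage. So some $i_0\in I$ is a value of $\varphi$, and the corresponding body atom supplies $X_{i_0}>w$. Extend $\varphi$ by $\varphi(n+1)=i_0$. With the same $I$ this is a pattern of arity $n+1$, and every premise of (mul) is a hypothesis or an instance of (refl). □

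For the multiset status, call a $\Sigma$-term *canonical* if the arguments of each of its subterms are sorted by their codes. For the lexicographic status, every term is canonical. Each $\sim$-class contains exactly one canonical term, which can be found primitive recursively. Subterms of canonical terms are canonical.

**Lemma 5.** Let $u>v$ be canonical ground $\Sigma$-terms, and let $N$ be at least the height of $v$. Then $\mathit{gt}(\hat u,\hat v,\bar N)$ is true.

*Proof.* Let $u=f(u_1,\dots,u_n)$. We show, by induction on the sum of the sizes of $u$ and $v$, that

$$\mathit{gt}(f(\hat u_1,\dots,\hat u_n,\bar k),\hat v,\bar N)\ \text{ is true whenever }\ \mathrm{height}(v)\le k\le N.\tag{2}$$

By (G1), the case $k=N$ gives the assertion of the lemma. So both (2) and that assertion are available for smaller pairs.

Follow the definition of $u>v$, noting that equivalent canonical terms are equal.

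- In case (a), use (G2) if $u_i=v$. If $u_i>v$, use (G3) and the assertion for $u_i,v$.
- In case (b), we have $k\ge1$, and each $v_j$ has height at most $k-1$. Apply (2) to $u,v_j$ with $k-1$, and use (G4).
- In the lexicographic case (c), apply the assertion to $u_i,v_i$, and apply (2) with $k-1$ to $u,v_j$ for $j>i$. Then use (G5).
- In the multiset case (c), apply the assertion to the pairs $u_{\varphi(j)},v_j$ with $\varphi(j)\in I$, and use (G6). □

*Proof that 1 implies 2.* Let $F$ be given by $\gamma$ and $\tau$. We may assume that the values of $\tau$ are canonical, since this does not change $d$. Let $\chi(n,i)$ be $1$ if $\tau(n,i)>\tau(n,i+1)$, and $0$ otherwise. This function is primitive recursive.

Lemma 1 provides aligned predicates $p_\gamma$, $p_\chi$, $p_\tau$ and $p_{k_f}$, where $p_\tau$ returns the code of $\tau(n,i)$. Add the clauses for $\mathit{nat}$ and $\mathit{gt}$, and the following clauses, the first two for every $f\in\Sigma$.

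$$
\begin{aligned}
&\mathit{gen}(s(C);f(\mathbf T,w))\leftarrow \mathit{gen}(C;T_1),\dots,\mathit{gen}(C;T_n).\\
&\mathit{code}(f(\mathbf T,w);C)\leftarrow \mathit{code}(T_1;C_1),\dots,\mathit{code}(T_n;C_n),\ p_{k_f}(C_1,\dots,C_n;C).\\
&\mathit{val}(N,I;T,C)\leftarrow p_\tau(N,I;C),\ \mathit{gen}(C;T),\ \mathit{code}(T;C).\\
&\mathit{loop}(T,N,I;I)\leftarrow p_\chi(N,I;0).\\
&\mathit{loop}(T,N,I;J)\leftarrow p_\chi(N,I;s(0)),\ \mathit{val}(N,s(I);U,C),\\
&\hspace{9em}\mathit{gt}(T,U,C),\ \mathit{loop}(U,N,s(I);J).\\
&\mathit{main}(N;Z)\leftarrow \mathit{val}(N,0;T,C),\ \mathit{loop}(T,N,0;I),\ p_\gamma(N,I;Z).
\end{aligned}
$$

The program is well-moded. Give each of the five new predicates its first argument as measure and no inequalities, so that it is aligned. The decreases for $\mathit{gen}$ and $\mathit{code}$ are instances of (sub). The decrease $T>U$ for $\mathit{loop}$ is a hypothesis supplied by $\mathit{gt}$. With Lemma 4 and Example 2, we have a certificate of the required form.

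It remains to see that $\mathit{main}$ computes $F$. The true atoms $\mathit{gen}(\bar k;T)$ are those in which $T$ encodes a $\Sigma$-term of height at most $k$. Codes are injective and bound heights. So $\mathit{val}(\bar n,\bar i;T,C)$ is true exactly when $T=\widehat{\tau(n,i)}$ and $C$ is the numeral for the code of $\tau(n,i)$.

Consider $\mathit{loop}(\widehat{\tau(n,i)},\bar n,\bar i;J)$ for $i\le d(n)$. If $i=d(n)$, only the first clause for $\mathit{loop}$ can succeed. If $i<d(n)$, only the second can, and its $\mathit{gt}$ atom is true by Lemma 5. By downward induction on $i$, the atom is true exactly for $J=\overline{d(n)}$. Hence $\mathit{main}$ computes $\gamma(n,d(n))=F(n)$. □

### 5.3 Beyond Peano arithmetic

For ordinals below $\varepsilon_0$ in Cantor normal form, and limit ordinals $\lambda$, put

$$0[n]=0,\quad(\beta+1)[n]=\beta,\quad(\beta+\omega^{\delta+1})[n]=\beta+\omega^\delta\cdot n,\quad(\beta+\omega^\lambda)[n]=\beta+\omega^{\lambda[n]}.$$

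Let $\alpha_{n,0}$ be a tower of $n$ copies of $\omega$, and let $\alpha_{n,i+1}=\alpha_{n,i}[n+i]$. Let $\Lambda(n)$ be the least $i$ with $\alpha_{n,i}=0$. It is known that $\Lambda$ is not bounded by any function provably total in Peano arithmetic [9, 10]. In particular, it has no multiply recursive bound.

**Corollary 1.** For either status, $\Lambda$ is computed by a well-moded program with a certificate whose only stationary predicate is $\mathit{nat}$.

*Proof.* Take symbols $\ell\succ c\succ e$. For $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_k}$ with $\alpha_1\ge\dots\ge\alpha_k$, put

$$o(\alpha)=c(\ell(o(\alpha_1)),\dots c(\ell(o(\alpha_k)),e)\dots),\qquad o(0)=e.$$

We show by induction on $\alpha$ that $\alpha>\beta$ implies $o(\alpha)>o(\beta)$. By monotonicity we may drop common initial summands. If nothing remains of $\beta$, use the subterm property. Otherwise $\alpha_1$ exceeds every exponent $\beta_j$ of $\beta$, so $\ell(o(\alpha_1))>\ell(o(\beta_j))$ for all $j$. Repeated use of case (b) gives $o(\alpha)>\ell(o(\alpha_1))>o(\beta)$.

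Hence $\Lambda$ is descent recursive, with $\tau(n,i)=o(\alpha_{n,i})$ and $\gamma(n,i)=i$. Apply Theorem 3. □

## 6 Further examples

The programs of Section 5 compare terms at run time. Very long derivations also occur in programs that make no such comparison.

**Example 4.** The following program plays a version of the hydra battle of Kirby and Paris [10]. Read $c(A,B)$ as $B+\omega^A$.

$$
\begin{aligned}
&\mathit{step}(c(0,B),N;B).\\
&\mathit{step}(c(c(0,A),B),0;B).\\
&\mathit{step}(c(c(0,A),B),s(N);c(A,T))\leftarrow \mathit{step}(c(c(0,A),B),N;T).\\
&\mathit{step}(c(A,B),N;c(A',B))\leftarrow \mathit{step}(A,N;A').\\
&\mathit{battle}(T,N)\leftarrow \mathit{step}(T,N;U),\ \mathit{battle}(U,s(N)).
\end{aligned}
$$

Take the lexicographic status and any precedence. Let $m_{\mathit{step}}=c(x_1,x_2)$, $\Gamma_{\mathit{step}}=\{x_1>x_3\}$, $m_{\mathit{battle}}=x_1$ and $\Gamma_{\mathit{battle}}=\emptyset$.

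Condition (V) for the third clause is one application of (lex), with premises $c(0,A)>A$ and the hypothesis $c(c(0,A),B)>T$. Every other condition is a hypothesis or follows by (sub) and monotonicity. The third clause makes $\mathit{step}$ stationary.

Identify ordinals with the terms for their Cantor normal forms. By induction, $\mathit{step}(\alpha,\bar n;\alpha[n])$ is true for every $\alpha>0$. The first clause handles a last exponent $0$, the next two a successor exponent, and the fourth a limit exponent. So the LD-tree of $\mathit{battle}(\alpha_{n,0},\bar n)$ has a branch of length at least $\Lambda(n)$.

If Peano arithmetic proved that all calls of this program terminate, the depth of this tree would be a provably total bound for $\Lambda$. Hence it does not, although the method of [3] proves termination with a single interargument inequality. □

Our last example concerns the requirement that inequalities be *derived*.

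**Example 5.** Suppose that (V) and (D) required only that each implication be true for all ground instances. Add a binary symbol $q$, and change the data for $\mathit{nat}$ to

$$m_{\mathit{nat}}=q(w,x_1),\qquad \Gamma_{\mathit{nat}}=\{q(w,x_1)>q(x_1,x_1)\}.$$

By monotonicity and totality, $q(w,t)>q(t,t)$ holds for a ground term $t$ exactly when $w>t$. The new measure also decreases in the recursive clause. So all implications needed for Example 2 and Theorem 3 remain true, and now every predicate is aligned. Theorems 1 and 2 would therefore fail for this more liberal notion of certificate. The step that the rules of Section 2.2 do not provide is the cancellation of a common context. □

## 7 Conclusion

We have determined which functions can be computed by well-moded programs whose termination is proved by applying a path ordering directly, as proposed in [3]. For certificates without stationary predicates, the ordering can always be replaced by a norm, as was done for the derivative program in [15]. One type test with a constant bound is enough to reach all descent recursion along path orderings.

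The closest predecessors of Theorem 1 are the results of Hofbauer [8] and Weiermann [21], and Buchholz's explanation of them through finite approximations of the ordering [2]. They concern finitely many unconditional inequalities. The new point here is that hypotheses may be fed into the rules of the ordering, repeatedly along a recursion, and Lemma 3 controls the resulting cost.

Moser and Schnabl showed that a standard application of dependency pairs with path orderings leaves the classical bounds unchanged [13]. They also showed that the dependency pair framework, with reduction pairs, dependency graphs and the subterm criterion, stays multiply recursive when its base techniques do [14]. Consequently none of these methods can handle Example 4, or the programs of Corollary 1, after a translation into a finite rewrite system that simulates LD-derivations step by step.

Rewrite systems with far longer derivations were constructed by Touzet [20] and Lepper [12], using ordinal interpretations designed for them. The recent proof for Touzet's system by Saito and Hirokawa [17] also uses such an interpretation. That ordinal ranking functions permit long computations is well understood [18]. What Theorem 3 adds is that the standard path orderings attain this strength through their own inference rules, with $\mathit{nat}$ as the only predicate that is not aligned.

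Our condition is sufficient for the existence of a norm, but it is not necessary for an individual program, since a stationary inequality may play no part in any decrease. We have also not treated programs that are not well-moded, for which [3] uses rigidity, or orderings other than path orderings. Both are natural directions for future work.
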